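# Locating the Computational Threshold of Grokking on Latin Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

A network groks when it generalises long after it has fitted its training data. Gu et al. (2026) call a family of Latin squares *all-good* when every minimum-norm interpolator of a random part of the table generalises. They prove this for squares of order $q$ that are computed by a cheap network, or *carrier*, within a budget $o(q^{5/4}/\sqrt{\log q})$. We ask which all-good squares can be learned in polynomial time, and find a threshold at the same exponent. (1) Every Latin square with a carrier inside that budget is learned by one polynomial-time algorithm, from any fixed fraction of its cells. (2) For every $\varepsilon>0$ there is an all-good ensemble with carriers of cost $q^{5/4+\varepsilon}$ on which polynomials of degree $o((\log q/\log\log q)^2)$ have asymptotically trivial squared error. Both results are unconditional. The second concerns polynomial learners, and we leave its extension to all efficient algorithms as a conjecture.

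## 1 Introduction

*Grokking* is the late onset of generalisation in a network trained on part of an operation table (Power et al., 2022). Gu et al. (2026) study where such a run should end. Their tasks are Latin squares, their *endpoints* are the minimum-norm interpolators of the observed cells, and a task is all-good when every endpoint generalises. Time does not enter this definition, so it leaves open whether any feasible computation does as well as an endpoint. We therefore ask: *which all-good Latin squares can be learned in time polynomial in their order?*

The question is sharpest for their carrier criterion. It says that a square is all-good once some network computes the whole table within the budget $o(q^{5/4}/\sqrt{\log q})$. The square need not satisfy any algebraic identity, and the learner is told nothing about the carrier. Their proof is a union bound over exponentially many score tables and yields no efficient algorithm.

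The exponent $5/4$ is not the statistical limit, since carriers of cost $q^{3/2-\varepsilon}$ already force all-goodness. We show that it is a computational threshold. Every square covered by the criterion is learnable in polynomial time, with no logarithmic loss in the budget. At every larger exponent there are all-good squares that low-degree polynomials cannot learn.

Each direction has its own obstacle. The algorithm must make the true label beat all $q-1$ rivals, whereas our convex relaxation controls only rivals that are spread evenly over rows and columns. The Latin property lets us enforce that spread during a boosting procedure. The lower bound concerns exact Latin squares with no label noise. There the random mask supplies the independence we need, and a rank inequality for binary linear forms supplies the exponent.

**Contributions.**

- A polynomial-time learner for every Latin square that satisfies the carrier criterion.
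- An all-good ensemble whose carrier cost is controlled by one parameter.
- A sharp low-degree threshold for that ensemble, where its carriers reach cost $q^{5/4}$.

**Paper Organization.** Section 2 discusses earlier work and Section 3 sets up the objects. Section 4 states the theorem and derives it from lemmas proved in Appendix A. Section 5 states the remaining conjecture, and Section 6 concludes.

## 2 Related Work

*Norm-based* accounts of grokking rest on the implicit bias of training (Lyu and Li, 2020) and give generalisation guarantees for modular addition (Mohamadi et al., 2024) and for tables with cheap carriers (Gu et al., 2026). *Dynamical* analyses such as He et al. (2026) use the representation theory of a group table, which a general carrier lacks. *Tensor completion* is the closest algorithmic work. Barak and Moitra (2016), building on Coja-Oghlan et al. (2007), complete an incoherent third-order tensor of normalised nuclear norm $r$ from $\widetilde O(r^2q^{3/2})$ random entries. We use their Cauchy–Schwarz step, and our exponent has the same origin as theirs. Their guarantee is an average over entries and does not identify the largest of $q$ scores. Abascal et al. (2021) treat non-random supports in refutation. Our relaxation also borrows from multi-task feature learning (Argyriou et al., 2008), and our reweighting of wrong labels from Freund and Schapire (1997). *Low-degree* lower bounds for estimation begin with Schramm and Wein (2022). We use the dual-certificate viewpoint of Sohn and Wein (2025). The nearest hard problems are tensor decomposition (Wein, 2023) and planted colouring (Kothari et al., 2023). We know of no earlier efficient learner for the carrier criterion, and of no computational lower bound for all-good squares.

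## 3 Carriers, Learners and the Hashed Ensemble

### 3.1 Tasks, masks, and endpoints

We use the model of Gu et al. (2026). Let $X=[q]^2$ and $N=q^2$. A task is a Latin square $C:X\to[q]$, observed on a mask $\Omega\subseteq X$. Fix $\alpha\in(0,1)$. A *uniform mask* is a uniformly random set of $\lfloor\alpha N\rfloor$ cells. An *independent mask* of rate $\alpha$ contains each cell independently with probability $\alpha$.

A score table is a map $F:X\to\mathbb R^q$. Its *margin* at $x$ is $F_{C(x)}(x)-\max_{c\ne C(x)}F_c(x)$, and it is correct at $x$ when the margin is positive. The network is
$$F(u,v)=A\bigl(W(E_U(u)+E_V(v))\bigr)_+,$$
with embedding dimension $2q+1$ and width $N$. An *endpoint* minimises the squared parameter norm subject to margin at least $1$ on $\Omega$. Let $A_q^-$ be the least held-out accuracy of an endpoint. A family is *all-good* if $A_q^-\to1$ in probability.

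With $\xi_{(u,v)}=\mathbf e_u+\mathbf e_{q+v}\in\mathbb R^{2q}$, the network takes the form $F(x)=A(Z\xi_x)_+$. Its *cost* is $\|A\|_F\|Z\|_*$, where $\|\cdot\|_*$ is the nuclear norm. By the reduced normalisation lemma of Gu et al., an endpoint has least cost among networks of width $N$ with margin at least $1$ on $\Omega$.

A *carrier* is a network of width at most $N$ with margin at least $1$ on every cell. The carrier criterion asks for a carrier whose cost $J$ and largest truth–rival gap $\Gamma\ge1$ satisfy $\Gamma J=o(q^{5/4}/\sqrt{\log q})$.

### 3.2 Polynomial learners

Encode the observations by the indicators $\mathbf 1\{x\in\Omega,\ C(x)=c\}$. For a distribution $\mathsf M$ on Latin squares and an independent mask, put
$$\mathrm{MSE}_D(\mathsf M)=\frac1N\sum_{x\in X}\ \inf_f\ \mathbb E\bigl[\|f-\mathbf e_{C(x)}\|^2\bigm| x\notin\Omega\bigr].$$
Here $f$ ranges over $\mathbb R^q$-valued polynomials of degree at most $D$ in the indicators. The zero polynomial has error $1$.

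### 3.3 The hashed ensemble

Fix $\gamma\in(0,1)$ and let $q$ be a large power of two. Let $L$ be the largest power of two with $L^{L^2}\le\log q$, so that $L\to\infty$. Put $n=q/L=2^d$ and $H=\mathbb F_2^d$. Let $m$ be the least power of two with $m\ge q^\gamma$, and let $H'$ be the binary vector space of size $m$. Draw the following independently and uniformly:

- two maps $\pi,\pi':H\to H'$;
- a Latin square $\Lambda_{a,h}$ of order $L$ for each $(a,h)\in H\times H'$.

Index rows, columns and labels by $H\times[L]$ and set
$$C\bigl((i,y),(j,z)\bigr)=\bigl(i+j,\ \Lambda_{i+j,\ \pi(i)+\pi'(j)}(y,z)\bigr).\tag{1}$$
This is the addition table of $H$ with each entry replaced by a Latin block, so it is Latin. We call its law $\mathsf M_\gamma$.

A *block* $e=(i,j)$ has *diagonal* $i+j$, *hash* $\pi(i)+\pi'(j)$, and *content* $Y_e=\Lambda_{i+j,\pi(i)+\pi'(j)}$. Two blocks with the same diagonal and hash have the same content. The learner is not given the hashes.

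## 4 Two Sides of the Carrier Budget

**Informal Results.** Endpoints generalise on both sides of the budget. What changes is the computation needed to match them.

**Informal Theorem.** *At a fixed observation fraction, every Latin square that satisfies the carrier criterion is learnable in polynomial time. If the exponent of the budget is raised by any fixed amount, it admits all-good squares that defeat low-degree learners.*

### 4.1 The main results

**Theorem 4.1 (Computational threshold).** *Fix $\alpha\in(0,1)$ and let $q\to\infty$, through powers of two in (ii) and (iii). Parts (i) and (ii) hold under either mask law.*

*(i) (The criterion is efficient.) Let $B_q=o(q^{5/4}/\sqrt{\log q})$. There is a randomised algorithm that, given $\alpha$, $B_q$ and the observations, runs in time polynomial in $q$ and has held-out accuracy tending to $1$ in probability. The convergence is uniform over Latin squares with a carrier of cost at most $B_q$.*

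*(ii) (Hashed squares are all-good.) Fix $\gamma\in(0,1)$. Every square in the support of $\mathsf M_\gamma$ has a carrier with gaps $O(\log q)$ and cost at most $q^{1+\gamma/2}(\log q)^{O(1)}$. Moreover $A_q^-\to1$ in probability, uniformly over that support.*

*(iii) (Low-degree threshold.) If $\gamma<1/2$, then $\mathrm{MSE}_3(\mathsf M_\gamma)\to0$. If $\gamma>1/2$ and $D=o((\log q/\log\log q)^2)$, then $\mathrm{MSE}_D(\mathsf M_\gamma)\to1$.*

At $\gamma=1/2$ the exponent in (ii) equals the exponent in (i).

#### 4.1.1 Inside the budget: a relaxation and a reweighting

For a symmetric matrix $K$ indexed by cells, define its rearrangement by $\widetilde K_{(u,u'),(v,v')}=K_{(u,v),(u',v')}$. View each $F_c$ as a vector in $\mathbb R^X$. Let $\mathcal K(P)$ be the set of tables $F$ for which there are $K$ and numbers $t_c$ with
$$\begin{pmatrix}K&F_c\\F_c^\top&t_c\end{pmatrix}\succeq0\quad(c\in[q]),\qquad \sum_ct_c\le P^2,\qquad \operatorname{tr}K\le N,\qquad\|\widetilde K\|_*\le N.\tag{2}$$

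**Lemma 4.2 (Relaxed carrier).** *Let $q\le B\le q^2$ and $P=12B/\sqrt q$. Suppose $C$ has a carrier of cost at most $B$. From any set of observed cells, one can compute in polynomial time a table in $\mathcal K(P)$ with margin at least $1$ on those cells.*

The matrix $K$ stands for the kernel of the hidden layer. The last constraint in (2) records that each hidden unit, viewed as a $q\times q$ matrix, has small nuclear norm.

Suppose each cell carries a distribution $p(\cdot\mid x)$ on labels, and fix $\Delta\ge1$. Call $c$ *heavy* at $(u,v)$ if
$$\sum_{v'}p(c\mid u,v')>\Delta\qquad\text{or}\qquad\sum_{u'}p(c\mid u',v)>\Delta.$$
The *$p$-pruning* $G$ of a table $F$ replaces every heavy score by $-\infty$. Its error at $x$ is
$$\operatorname{err}(x)=p\bigl(\{c\ne C(x):G_c(x)\ge G_{C(x)}(x)\}\bigm|x\bigr).$$

**Lemma 4.3 (One round).** *Fix a Latin square $C$, distributions $p$, and $1\le\Delta\le\log q$. Let $\Omega'$ be an independent mask of rate $\alpha'\ge\log^{-2}q$. Let $F\in\mathcal K(P)$, chosen after seeing $\Omega'$, have margin at least $1$ on $\Omega'$. Then its $p$-pruning satisfies*
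$$\mathbb E\,\frac1N\sum_x\operatorname{err}(x)\le\frac2\Delta+O\Bigl(\frac{P}{q^{3/4}}\sqrt{\Delta/\alpha'}\Bigr).$$

One round therefore beats a rival drawn from any prescribed distribution. To beat all rivals we use $O(\log q)$ rounds on separate samples. This division of the data accounts for the factor $\sqrt{\log q}$.

*Proof of Theorem 4.1(i).* We may assume $B_q\ge q$. Set
$$k=\lceil16\log q\rceil,\quad\alpha'=\frac{\alpha}{2k+2},\quad P=\frac{12B_q}{\sqrt q},\quad\Delta=\min\Bigl\{\log q,\ \frac{q^{5/4}}{B_q\sqrt{\log q}}\Bigr\}.$$
Then $\Delta\to\infty$, and the bound of Lemma 4.3 is $\delta=O(\Delta^{-1/2})=o(1)$.

Draw $k+1$ independent masks of rate $\alpha'$ on an auxiliary copy of $X$. With probability $1-o(1)$ their union is no larger than $\Omega$. Map that union into $\Omega$ by a uniformly random injection. The law of $\Omega$ is invariant under permutations of the cells, so the images $\Omega_1,\dots,\Omega_{k+1}$ are within $o(1)$ in total variation of independent masks. We treat them as such. Lemma 4.2 gives a table $F^t$ for each $\Omega_t$.

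Start with $p_1(\cdot\mid x)$ uniform. For $t\le k$, let $G^t$ be the $p_t$-pruning of $F^t$, with error $\operatorname{err}_t$. At each cell, suppressing $x$, update
$$\ell_t(c)=p_t\{c':G^t_{c'}\ge G^t_c\},\qquad p_{t+1}(c)\propto p_t(c)\bigl(1-\ell_t(c)/2\bigr).$$
Put $\bar p=k^{-1}\sum_{t\le k}p_t$, and let $G^{k+1}$ be the $\bar p$-pruning of $F^{k+1}$, with error $\operatorname{err}_{k+1}$. Output a label maximising $G^{k+1}_c$ among those with $\bar p(c)\ge1/8$, or any label if there is none. With unnormalised integer weights the bit length roughly doubles in each round, so the running time is polynomial.

Of two independent draws from $p_t$, the first scores at least as high as the second with probability at least $1/2$. Hence $\sum_cp_t(c)\ell_t(c)\ge1/2$, and the normalising constant of the update is at most $3/4<e^{-1/4}$. For the true label $c^*$ we have $\ell_t(c^*)=p_t(c^*)+\operatorname{err}_t$. Since $1-\ell/2\ge e^{-\ell}$ on $[0,1]$,
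$$1\ge p_{k+1}(c^*)\ge\frac1q\exp\Bigl(\frac k4-k\bar p(c^*)-\sum_{t\le k}\operatorname{err}_t\Bigr).$$
Thus $\bar p(c^*)\ge3/16-k^{-1}\sum_{t\le k}\operatorname{err}_t$. The output can be wrong only if $k^{-1}\sum_{t\le k}\operatorname{err}_t>1/16$ or $\operatorname{err}_{k+1}\ge1/8$.

The distributions used in each round depend only on earlier masks. Lemma 4.3 and Markov's inequality therefore bound the expected number of wrong cells by $24\delta N=o(N)$. ∎

#### 4.1.2 Hashed squares: a carrier and a wider notch

**Lemma 4.4 (Hashed carrier).** *Every square (1) has a carrier with gaps $O(\log q)$ and cost at most $q\sqrt m\,(\log q)^{O(1)}$.*

The carrier uses about $m$ characters. All of them are read from an embedding of dimension $O(\log q)$, which keeps the nuclear norm small.

**Lemma 4.5 (Wider notch).** *Fix $\varepsilon\in(0,1/2)$. With probability $1-o(1)$ under either mask law, every network of cost at most $q^{3/2-\varepsilon}$ with margin at least $1$ on $\Omega$ is wrong on only $o(N)$ cells. The bounds are uniform in $C$.*

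Gu et al. report a sufficient condition of this kind in their discussion, without proof. We claim no novelty for the statement and prove it for completeness.

*Proof of Theorem 4.1(ii).* Lemma 4.4 gives the carrier. No endpoint costs more than a carrier does. Since $1+\gamma/2<3/2$, Lemma 4.5 applies to all endpoints at once. ∎

#### 4.1.3 Polynomial learners: an erasure bound and a rank bound

The first lemma holds for any random variables observed through independent erasures.

**Lemma 4.6 (Erasure bound).** *Let $g$ and $(Y_e)$ be finitely many random variables with finite ranges. Let $\omega_e$ be independent Bernoulli$(\beta)$ variables, $0<\beta<1$, independent of them. Put*
$$g_S=\mathbb E[g\mid Y_S],\qquad w_T=\sum_{S\subseteq T}(-1)^{|T\setminus S|}g_S.$$
*Then every $f=\sum_{|S|\le D}f_S(Y_S)\prod_{e\in S}\omega_e$ satisfies*
$$(\mathbb Efg)^2\le\mathbb Ef^2\cdot\sum_{|T|\le D}\Bigl(\frac\beta{1-\beta}\Bigr)^{|T|}\mathbb Ew_T^2.$$

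To estimate $w_T$ we describe the ways in which hashes can coincide. A *bundle* is a set of at least two blocks on one diagonal. Let $\mathbf r_i$ and $\mathbf c_j$, for $i,j\in H$, be a basis of $\mathbb F_2^{2n}$. Two distinct blocks $(i,j)$ and $(i',j')$ of a bundle define the *form* $\mathbf r_i+\mathbf c_j+\mathbf r_{i'}+\mathbf c_{j'}$.

For a family $\mathcal F$ of bundles, let $V(\mathcal F)$ be the span of its forms, and call $R(\mathcal F)=\dim V(\mathcal F)$ its *rank*. The hash is constant on every bundle of $\mathcal F$ with probability exactly $m^{-R(\mathcal F)}$. A non-empty family is *separable* if it splits into two non-empty subfamilies that cover disjoint sets of blocks and whose spans meet only in $0$. Otherwise it is *inseparable*.

**Lemma 4.7 (Rank bound).** *(a) A family of rank $R$ covers at most $4R^2$ blocks. (b) At most $\ell^{3\ell}n^R$ sets of $\ell$ blocks contain a given block and are the union of an inseparable family of rank $R$.*

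Put
$$E=2\sqrt{D+1},\qquad Q=\bigl(8(D+1)^3\log q\bigr)^E.$$
For $D$ as in Theorem 4.1(iii) we have $Q=q^{o(1)}$. By Lemma 4.7(a), a family of rank $R$ that covers $\ell\le D+1$ blocks satisfies
$$\ell\le\min\{D+1,4R^2\}\le ER.\tag{3}$$

**Lemma 4.8 (Cancellation).** *Assume $m\ge4Q$. Fix a block $e_0$. Draw $Y_{e_0}$ from any law $\nu$, and draw the other contents from their conditional law given $Y_{e_0}$. Let $g=g(Y_{e_0})\in[-1,1]$ have mean zero, and let $T$ be a set of at most $D$ other blocks. Then $w_T=0$ unless $T\cup\{e_0\}$ is the union of an inseparable family. If $R_T$ is the least rank of such a family, then*
$$|w_T|\le2^{|T|}(4Q/m)^{R_T}.$$

Each unit of rank thus contributes about $n$ choices of $T$ and a factor of about $m^{-2}$ to $w_T^2$. These balance at $m=\sqrt n$.

*Proof of Theorem 4.1(iii).* Fix a held-out cell $x=((i,y),(j,z))$, in the block $e_0=(i,j)$.

**The case $\gamma<1/2$.** For $a\in H\setminus\{0\}$ consider the cells
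$$x_1=((i+a,y),(j+a,z)),\qquad x_2=((i+a,y),(j,z)),\qquad x_3=((i,y),(j+a,z)).$$
Let $\chi(c)=\pm1$ be the parity of the $[L]$-component of a label $c$. The estimator
$$f=\frac{m}{\alpha^3(n-1)}\sum_{a\ne0}\mathbf 1\{x_1,x_2,x_3\in\Omega\}\,\chi(C(x_2))\,\chi(C(x_3))\,\mathbf e_{C(x_1)}$$
has degree three.

Condition on $\pi(i)$, $\pi'(j)$ and all the squares $\Lambda_{i+j,h}$. This fixes $C(x)$ and makes the summands independent. With probability $1/m$ we have $\pi(i)+\pi(i+a)=\pi'(j)+\pi'(j+a)$, and then $C(x_1)=C(x)$ and $C(x_2)=C(x_3)$. Otherwise the product of the two signs is uniform and independent of $C(x_1)$. So $f$ has conditional mean $\mathbf e_{C(x)}$, and its mean squared error is at most $m^2/(\alpha^3(n-1))=o(1)$.

**The case $\gamma>1/2$.** For $e\ne e_0$, let $\omega_e$ indicate that some cell of $e$ is observed. Its mean is $\beta=1-(1-\alpha)^{L^2}$, and $\beta/(1-\beta)\le\log q$ for large $q$. Generate the mask in $e$ by drawing a non-empty pattern independently of $\omega_e$ and keeping it when $\omega_e=1$.

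Let $\mathcal O$ consist of all these patterns together with the observed cells and labels in $e_0$. Given $\mathcal O$, the contents have a law as in Lemma 4.8. Also, each coordinate $f_c$ of a degree-$D$ learner has the form required by Lemma 4.6.

Put $\bar y_c=\mathbb P[C(x)=c\mid\mathcal O]$ and $g^c=\mathbf 1\{C(x)=c\}-\bar y_c$. By Lemmas 4.7 and 4.8 and by (3), the sum in Lemma 4.6 for $g=g^c$ is at most
$$\sum_{R\ge1}\ \sum_{1\le\ell\le ER}\bigl(4(D+1)^3\log q\bigr)^{\ell}\,n^R\Bigl(\frac{4Q}m\Bigr)^{2R}\le\sum_{R\ge1}\Bigl(\frac{16Q^3n}{m^2}\Bigr)^R\le q^{1-2\gamma+o(1)}.$$
Only $L$ of the variables $g^c$ can be non-zero. Cauchy–Schwarz now gives
$$\mathbb Ef_{C(x)}=\mathbb E\langle f,\bar y\rangle+\sum_c\mathbb Ef_cg^c\le\Bigl(\sqrt{\mathbb E\|\bar y\|^2}+q^{1/2-\gamma+o(1)}\Bigr)\sqrt{\mathbb E\|f\|^2}.\tag{4}$$

It remains to bound $\mathbb E\|\bar y\|^2\le\mathbb E\max_c\bar y_c$. The right side is the best possible accuracy at a held-out cell of a uniform Latin square of order $L$. We use the counting argument of Gu et al. Fix a mask and a predictor. At most $2^{L^2}L^{L^2-s}$ arrays have $s$ or more correctly predicted held-out cells, because such an array is determined by those positions and its remaining entries. There are at least $(L/e^2)^{L^2}$ Latin squares. With $s=3L^2/\log L$, the probability of $s$ or more successes is therefore at most $(2/e)^{L^2}$.

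By symmetry among the cells, $\mathbb E\max_c\bar y_c=O(1/\log L)=o(1)$. The bracket in (4) is thus $o(1)$, and
$$\mathbb E\|f-\mathbf e_{C(x)}\|^2=1+\mathbb E\|f\|^2-2\,\mathbb Ef_{C(x)}\ge1-o(1).\qquad∎$$

**Remark 4.9 (Scope).** The algorithm in (i) outputs labels. It does not compute an endpoint, and we make no claim about gradient descent. The lower bound in (iii) is for squared error under independent masks.

## 5 Beyond Polynomials: General Efficient Learners

Low-degree bounds do not imply hardness for all algorithms, and the general conjecture to that effect is false (Mao, 2026). For $\mathsf M_\gamma$ there is a more specific reason to expect hardness.

Fix $a\ne0$ and form the $n\times n$ matrix that records whether $Y_{(i,j)}=Y_{(i+a,j+a)}$. It equals $1$ whenever $\pi(i)+\pi(i+a)=\pi'(j)+\pi'(j+a)$. It therefore contains $m$ hidden all-one rectangles of side about $n/m$. That side falls below $\sqrt n$, the familiar barrier for planted cliques, as $\gamma$ passes $1/2$. This is an analogy, and we have no reduction.

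**Conjecture 5.1.** For fixed $\gamma\in(1/2,1)$ and $\alpha\in(0,1)$, every polynomial-time learner has expected held-out accuracy $o(1)$ on $\mathsf M_\gamma$.

By Lemma 4.5, the conjecture would imply that no polynomial-time training procedure finds a unit-margin interpolator of cost $q^{3/2-\varepsilon}$ on these squares, for any fixed $\varepsilon>0$. Every endpoint would generalise, and none could be reached efficiently.

## 6 Conclusion

The carrier criterion guarantees efficient learnability throughout its stated budget. Beyond the exponent $5/4$ endpoints continue to generalise, but low-degree learners can fail completely. Two questions remain: whether gradient descent matches our algorithm inside the budget, and whether every efficient learner fails on the hashed squares outside it.

### AI Use Statement

This manuscript and its proofs were produced by an AI system. The external results used are stated in Appendix A.5.

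## A Proofs

### A.1 The relaxed carrier

*Proof of Lemma 4.2.*

**One hidden unit.** Let $f,g\in\mathbb R^q$ satisfy $\|f\|^2+\|g\|^2=q$. From $|t|=\frac2\pi\int_0^\infty(1-\cos st)s^{-2}ds$ we obtain
$$|f_u+g_v|-|f_u|-|g_v|=\frac2\pi\int_0^\infty\frac{\sin sf_u\sin sg_v-(1-\cos sf_u)(1-\cos sg_v)}{s^2}\,ds.$$
The numerator is a sum of two rank-one matrices in $(u,v)$. Since $\sin^2t+(1-\cos t)^2\le\min\{t^2,4\}$, Cauchy–Schwarz bounds its nuclear norm by $q\min\{s^2,4\}$. The left side therefore has nuclear norm at most $8q/\pi$. Now
$$(f_u+g_v)_+=(f_u)_++(g_v)_++\tfrac12\bigl(|f_u+g_v|-|f_u|-|g_v|\bigr),$$
and the first two matrices on the right each have nuclear norm at most $q$. So the hidden unit has nuclear norm at most $4q$.

**A witness.** Rescale each unit of the carrier and omit those that vanish. This writes $F_c=\sum_la_{lc}M_l$ with $\|M_l\|_*\le q$ and
$$P_0:=\sum_l\|a_l\|\le4\|A\|_F\|Z\|_F/\sqrt q\le P/3.$$
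Take
$$K=\sum_l\frac{\|a_l\|}{P_0}\operatorname{vec}(M_l)\operatorname{vec}(M_l)^\top,\qquad t_c=P_0\sum_l\frac{a_{lc}^2}{\|a_l\|}.$$
Each block matrix in (2) is then a sum of positive semidefinite matrices of rank one, and $\sum_ct_c=P_0^2$. The rearrangement $\widetilde K$ is an average of the matrices $M_l\otimes M_l$. Hence $\|\widetilde K\|_*\le N$. Also $\operatorname{tr}K\le\max_l\|M_l\|_F^2\le N$.

**Computation.** Consider the point $(2F,\ K/2+I/4,\ (8t_c+1)_c)$. Its margins are at least $2$, and its block matrices dominate $I/4$. Its trace and nuclear norm are at most $3N/4$, since $\|\widetilde I\|_*=q$. Finally $8P_0^2+q\le P^2-q$, because $P^2\ge144q$.

So the convex set defined by (2) and the observed margins contains a ball of radius $q^{-O(1)}$. It lies in a ball of radius $q^{O(1)}$, and eigenvalue and singular value computations give a separation oracle. The ellipsoid method finds a point of it in polynomial time. ∎

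### A.2 One round

**Lemma A.1 (Spread rivals).** *Let $r:X\to[q]\cup\{\bot\}$ have independent values. Suppose every label occurs at most $\mu$ times in expectation in each row and each column, where $\log^{-2}q\le\mu\le\log q$. For independent uniform signs $\epsilon_x$,*
$$\mathbb E\sup_{F\in\mathcal K(P)}\ \sum_{x:\,r(x)\ne\bot}\epsilon_xF_{r(x)}(x)=O(P\sqrt\mu\,q^{5/4}).$$

*Proof.* **Step 1: reduction to a matrix.** Put $T_c(x)=\epsilon_x\mathbf 1\{r(x)=c\}$. For $x=(u,v)$ and $x'=(u',v')$, define
$$\Xi_{(u,u'),(v,v')}=\epsilon_x\epsilon_{x'}\mathbf 1\{x\ne x',\ r(x)=r(x')\ne\bot\}.$$
By (2), $\langle T_c,F_c\rangle^2\le t_c\,T_c^\top KT_c$. Therefore
$$\Bigl(\sum_c\langle T_c,F_c\rangle\Bigr)^2\le P^2\bigl(\operatorname{tr}K+\langle\Xi,\widetilde K\rangle\bigr)\le P^2N(1+\|\Xi\|_{\rm op}).$$
It suffices to show that $\mathbb E\|\Xi\|_{\rm op}=O(\mu\sqrt q)$.

**Step 2: the support.** Let $n_{uc}$ count the occurrences of $c$ in row $u$, and put $b=\lceil\log^2q\rceil$. Then $\mathbb P[n_{uc}\ge b]\le\mu^b/b!=q^{-\omega(1)}$.

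Row $(u,u')$ of $\Xi$ has $\sum_cn_{uc}(n_{u'c}-\mathbf 1\{u=u'\})$ non-zero entries, and the mean of this number is at most $q\mu^2$. Truncating the counts at $b$ does not increase it. The truncated sum depends on at most $2q$ independent values, each of which changes it by $O(b)$. By McDiarmid's inequality it exceeds $2q\mu^2$ with probability $q^{-\omega(1)}$.

The same bounds hold for columns. So, outside an event of probability $q^{-\omega(1)}$, all counts are at most $b$ and every row and column of $\Xi$ has at most $2q\mu^2$ non-zero entries. The exceptional event is negligible, since always $\|\Xi\|_{\rm op}\le N$.

**Step 3: the signs.** Condition on such an $r$, and view $T_c$ as a $q\times q$ matrix. Then $\|T_c\|_{\rm op}\le b$, and
$$\Xi=\sum_c\bigl(T_c\otimes T_c-\mathbb E\,T_c\otimes T_c\bigr)$$
is a sum of independent centred matrices of norm at most $2b^2$.

Two distinct entries of $\Xi$ are uncorrelated unless one is obtained from the other by exchanging $x$ and $x'$. The covariance matrix of the entries therefore has norm at most $2$. For the same reason, $\mathbb E\,\Xi\Xi^\top$ and $\mathbb E\,\Xi^\top\Xi$ are block diagonal with blocks of size at most two, so their norms are at most $4q\mu^2$. Theorem A.2 gives $\mathbb E\|\Xi\|_{\rm op}=O(\mu\sqrt q+\log^6q)=O(\mu\sqrt q)$. ∎

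*Proof of Lemma 4.3.* In each row, at most $q/\Delta$ labels have total weight above $\Delta$. Each is the true label of exactly one cell in that row. The same holds for columns, so the true label is heavy on at most $2N/\Delta$ cells.

At each cell independently, draw a label from $p(\cdot\mid x)$. Let $r(x)$ be that label if it is wrong, is not heavy, and $x\in\Omega'$. Otherwise let $r(x)=\bot$. With $\psi(s)=\min\{1,(1-s)_+\}$, define for any table $F'$
$$S(F')=\sum_{x:\,r(x)\ne\bot}\psi\bigl(F'_{C(x)}(x)-F'_{r(x)}(x)\bigr),$$
and let $\bar S(F')$ be its expectation for fixed $F'$.

The chosen table has $S(F)=0$. On the other hand, $\bar S(F)$ is at least $\alpha'$ times the sum of $\operatorname{err}(x)$ over the cells whose true label is not heavy. Symmetrisation and contraction give
$$\mathbb E\,\bar S(F)\le\mathbb E\sup_{\mathcal K(P)}(\bar S-S)\le2\,\mathbb E\sup_{F'\in\mathcal K(P)}\sum_{x:\,r(x)\ne\bot}\epsilon_x\bigl(F'_{C(x)}(x)-F'_{r(x)}(x)\bigr).$$
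Apply Lemma A.1 with $\mu=\alpha'\Delta$, once to $r$ and once to the map that equals $C(x)$ where $r(x)\ne\bot$ and $\bot$ elsewhere. The first satisfies its hypothesis because heavy labels were removed, and the second because $C$ is Latin. Dividing by $\alpha'N$ proves the lemma. ∎

### A.3 The hashed carrier and the wider notch

*Proof of Lemma 4.4.* Identify $[L]$ with a binary vector space. Give row $(i,y)$ the code $(i,\pi(i),y,0)$ and column $(j,z)$ the code $(j,\pi'(j),0,z)$. These lie in $\mathbb F_2^b$ with $b=O(\log q)$. Write their sum as $(a,h,y,z)$, and give the label $(a',c)$ the score
$$\sum_{s=1}^d(-1)^{a_s+a'_s}+\mathbf 1\{\Lambda_{a',h}(y,z)=c\}.$$
The true label scores $d+1$. Every other label scores between $-d$ and $d$.

As functions of $(a,h,y,z)$, all scores lie in the span of one set of $d+mL^2$ characters. The squared Fourier coefficients of each score sum to at most $d+1$.

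A character has the form $(-1)^{f_u+g_v}$, where $f_u,g_v\in\{0,\dots,b\}$ are the integer inner products of a fixed $0/1$ vector with the two codes. On $\{0,\dots,2b\}$, the function $(-1)^s$ is a combination of the $2b+1$ hinges $(s-t)_+$, $-1\le t<2b$, with coefficients $1,-3,4,-4,\dots$. Each hinge is one hidden unit, once $t$ is split equally between the row and the column.

The resulting network has $m(\log q)^{O(1)}\le N$ units and $\|A\|_F^2=O(qbd)$. The entries of $Z$ are $O(b)$. Its rows lie in the span of the $b$ code-bit vectors and the constant vector in $\mathbb R^{2q}$. Hence $\|Z\|_*\le\sqrt{b+1}\,\|Z\|_F\le\sqrt{qm}\,(\log q)^{O(1)}$. ∎

*Proof of Lemma 4.5.* We follow the core-and-tail plan of Gu et al., with a different cover for the core. Factor $Z=W\Phi$ with $\|W\|_F\|\Phi\|_F=\|Z\|_*$ and $\Phi\in\mathbb R^{2q\times2q}$. After rescaling,
$$F(x)=\sum_la_l(w_l^\top\Phi\xi_x)_+,\qquad\|\Phi\|_F^2\le q,\quad\|w_l\|=1,\quad\sum_l\|a_l\|\le P:=q^{1-\varepsilon}.$$
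We shall use $\sum_x\xi_x\xi_x^\top\preceq2qI$.

**Step 1: the embedding.** Put $r=\lceil q^{1-\varepsilon/2}\rceil$. The matrices of rank at most $r$ and Frobenius norm at most $\sqrt q$ contain a $1$-net of size $\exp(O(qr\log q))$. Choose $\Phi'$ in this net close to the best rank-$r$ approximation of $\Phi$. Then $\|\Phi-\Phi'\|_{\rm op}\le2\sqrt{q/r}$. Let $F'$ be the network with $\Phi'$ in place of $\Phi$.

**Step 2: the tail.** The table $(F-F')/P$ is a convex combination of atoms
$$a\bigl[(w^\top\Phi\xi_x)_+-(w^\top\Phi'\xi_x)_+\bigr],\qquad\|a\|\le1,\quad\|w\|=1.$$
Each has squared norm at most $8N/r$, summed over cells and labels. By Maurey sampling, $r$ atoms approximate $F-F'$ with squared error at most $8NP^2/r^2=o(N)$. An atom is specified by $5q$ numbers of size at most $\sqrt q$. Rounding them to multiples of $q^{-10}$ leaves $\exp(O(qr\log q))$ possible approximations and keeps the error $o(N)$.

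**Step 3: the core.** Fix $\Phi'$ and put $b=\log q$. Discard the at most $2N/b^2$ cells with $\|\Phi'\xi_x\|>b$. Take any $s$ remaining cell–label pairs $(x_i,c_i)$ and put $p_i=\Phi'\xi_{x_i}$. For $a,a',w,w'$ in the unit balls,
$$\bigl|a_{c_i}(w^\top p_i)_+-a'_{c_i}(w'^\top p_i)_+\bigr|\le b\,|a_{c_i}-a'_{c_i}|+|(w-w')^\top p_i|.$$
With independent standard Gaussians $g_i,g_i'$, the Sudakov–Fernique inequality gives
$$\mathbb E\sup_{a,w}\sum_ig_ia_{c_i}(w^\top p_i)_+\le\sqrt2\,\mathbb E\sup_{a,w}\sum_i\bigl(b\,g_ia_{c_i}+g_i'w^\top p_i\bigr)\le2b\sqrt{2s}.$$
The corresponding supremum over the tables $F'$ is at most $P$ times as large. If these tables shatter the $s$ pairs at a constant scale, its expectation is $\Omega(s)$. Hence $s=O(P^2b^2)$. Their values are at most $Pb$ in size, so Theorem A.3 covers them within $1/10$ by $\exp(O(P^2\log^4q))$ tables.

**Step 4: the union bound.** We now have a list of $\exp(o(N))$ tables, fixed before the mask is drawn. Every $F$ is within $1/5$ of some member $G$, in all coordinates, outside $o(N)$ cells.

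Let $U_G$ be the set of cells where $G$ has margin at most $1/2$. Hoeffding's inequality holds under both mask laws. It gives $|U_G\cap\Omega|\ge\alpha|U_G|-o(N)$ for all $G$ at once, with probability $1-o(1)$. If $F$ has margin at least $1$ on $\Omega$, then $|U_G\cap\Omega|=o(N)$, and so $|U_G|=o(N)$. All but $o(N)$ errors of $F$ lie in $U_G$. ∎

### A.4 The low-degree bound

*Proof of Lemma 4.6.* Define
$$W=\sum_{|T|\le D}w_T\prod_{e\in T}\frac{\omega_e-\beta}{1-\beta}.$$
The products are orthogonal, with second moments $(\beta/(1-\beta))^{|T|}$. So $\mathbb EW^2$ is the sum in the statement.

For $|S|\le D$, averaging over $\omega$ gives
$$\mathbb E_\omega\Bigl[W\prod_{e\in S}\omega_e\Bigr]=\beta^{|S|}\sum_{T\subseteq S}w_T=\beta^{|S|}g_S.$$
Since $\mathbb E[f_Sg_S]=\mathbb E[f_Sg]$, it follows that $\mathbb EfW=\mathbb Efg$. Apply Cauchy–Schwarz. ∎

*Proof of Lemma 4.7.* (a) Each form involves two distinct block rows and two distinct block columns. Choose $R$ forms that span $V(\mathcal F)$. They involve at most $2R$ rows and $2R$ columns, and every other form is supported on these.

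(b) **Minimum weight.** Any sum of forms involves an even number of rows and an even number of columns. Their indices sum to zero in $H$, because the two blocks of a form share a diagonal. A sum of weight two would thus consist of two distinct rows, or two distinct columns, with equal indices. Hence every non-zero sum of forms has weight at least four.

**Connectivity.** Let $\mathcal F$ be inseparable of rank $R$. Merging overlapping bundles preserves its union, its span and its inseparability. We may therefore assume that the bundles are disjoint. Let $\mathcal E$ list the forms of all pairs within bundles, with multiplicity.

We claim that $\mathcal E$ has no partition into two non-empty parts whose spans meet only in $0$. Three blocks of one bundle give three non-zero forms with sum zero, and these would have to lie in one part. Hence all forms of a bundle would lie in one part, and $\mathcal F$ would be separable.

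**Rows and columns.** We show that $\mathcal F$ meets $v\le2R+2$ block rows and columns in total. The argument is an ear decomposition of a connected matroid (Coullard and Hellerstein, 1996). Start with a sublist $\mathcal E_0$ consisting of one form, which has rank $1$ and support $4$.

While $\mathcal E_0\ne\mathcal E$, the claim gives a minimal $\mathcal A\subseteq\mathcal E\setminus\mathcal E_0$ whose sum is a non-zero vector in the span of $\mathcal E_0$. The list $\mathcal A$ is independent, since a sublist with sum zero could be removed. By minimality, no proper non-empty sublist of $\mathcal A$ sums into the span of $\mathcal E_0$. Adding $\mathcal A$ to $\mathcal E_0$ therefore raises the rank by exactly $|\mathcal A|-1$.

The forms in $\mathcal A$ contain $4|\mathcal A|$ occurrences of coordinates. At least four are old coordinates, by the weight bound. Every new coordinate occurs at least twice, since it cancels in the sum. So the support grows by at most $2(|\mathcal A|-1)$, and the inequality is preserved.

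**Counting.** List the $\ell$ covered blocks, starting with the given one. Record which of them share a row, which share a column, and which share a bundle. There are at most $\ell^{3\ell}$ such records.

Given the record, the $v$ row and column indices satisfy a homogeneous binary system of rank $R$. It has $n^{v-R}$ solutions with values in $H$. Translating all rows, or all columns, preserves the system. Hence $n^{v-R-2}\le n^R$ solutions place the first block as prescribed. ∎

*Proof of Lemma 4.8.* We use a cluster expansion in the manner of a lattice gas (see Scott and Sokal, 2005). Let $M\le\log q$ be the number of Latin squares of order $L$.

**Step 1: the density.** For a non-empty set $a$ of blocks, put $\lambda_a=M^{|a|-1}\mathbf 1\{Y\text{ is constant on }a\}$. Given the hashes, divide a set $U$ of blocks into classes of equal diagonal and hash. The density of $Y_U$ with respect to the uniform law is then the product of $\lambda_a$ over the classes.

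Define the cumulants
$$\theta_b=\sum_{\rho}(-1)^{|\rho|-1}(|\rho|-1)!\prod_{a\in\rho}\lambda_a,$$
where $\rho$ runs over the partitions of $b$. Then $\theta_b=1$ for singletons, and $|\theta_b|\le(|b|M)^{|b|}$. By Möbius inversion, $\lambda_a$ is the sum of $\prod_{b\in\rho}\theta_b$ over the partitions $\rho$ of $a$.

Averaging over the hashes shows that the density of $Y_U$ is $\mathcal Z_U(\theta;1/m)$, where
$$\mathcal Z_U(\theta;\zeta)=\sum_{\mathcal P}\zeta^{R(\mathcal P)}\prod_{b\in\mathcal P}\theta_b.$$
The sum is over families $\mathcal P$ of disjoint bundles in $U$, including the empty family.

**Step 2: the posterior.** Fix $Y_T$. Let $S\subseteq T$ and $U=S\cup\{e_0\}$, and write $\nu(\cdot)$ for the average over $Y_{e_0}$. Under $\mathsf M_\gamma$ the content $Y_{e_0}$ is uniform, so Bayes' rule gives $g_S=g_S(1/m)$, where
$$g_S(\zeta)=\frac{\nu(g\,\mathcal Z_U)}{\nu(\mathcal Z_U)}=\frac{\partial}{\partial s}\Big|_{s=0}\log\mathcal Z_U(\theta(s);\zeta),\qquad\theta_b(s)=\nu\bigl((1+sg)\theta_b\bigr).\tag{5}$$
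The second equality holds because $\nu(g)=0$ and at most one bundle of each $\mathcal P$ contains $e_0$. Note that $\theta_b(s)$ does not depend on $s$ when $e_0\notin b$. Define $w_T(\zeta)$ as the alternating sum of the functions $g_S(\zeta)$.

**Step 3: a zero-free disc.** At most $(D+1)^{2\ell}$ families $\mathcal P$ in $U$ cover exactly $\ell$ blocks. Each has $|\prod_b\theta_b|\le((D+1)M)^\ell$. By (3), for $R\ge1$ the coefficient of $\zeta^R$ in $\mathcal Z_U$ has size at most
$$\sum_{1\le\ell\le ER}\bigl((D+1)^3M\bigr)^\ell\le Q^R.$$
For complex $|\zeta|\le1/(4Q)$ we therefore have $|\mathcal Z_U-1|\le1/3$, and so $|g_S(\zeta)|\le1/2$. Thus $w_T(\zeta)$ is analytic and bounded by $2^{|T|}$ on this disc.

**Step 4: the order of vanishing.** Expand $\log\mathcal Z_U$ formally in powers of $\mathcal Z_U-1$, treating the $\theta_b$ as variables. Each power of $\zeta$ receives finitely many terms, since non-empty families have positive rank.

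Consider a monomial in $\theta$ whose variables form the family $\mathcal F$. Its coefficient is a polynomial in $\zeta$ with three properties.

1. It is the same for every $U$ that contains the union of $\mathcal F$.
2. It is divisible by $\zeta^{R(\mathcal F)}$, because rank is subadditive.
3. It vanishes if $\mathcal F$ is separable. Indeed, after all other variables are set to zero, $\mathcal Z_U$ factors over the two subfamilies, so its logarithm has no mixed monomial.

The derivative in (5) removes the monomials whose family does not cover $e_0$. By property 1, the alternating sum over $S$ removes those whose family does not cover all of $T$. By property 3, only inseparable families with union $T\cup\{e_0\}$ remain.

If there are none, $w_T$ vanishes identically. Otherwise, by property 2, it vanishes to order at least $R_T$ at $\zeta=0$. The Schwarz lemma on the disc of Step 3 then gives $|w_T(1/m)|\le2^{|T|}(4Q/m)^{R_T}$. ∎

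### A.5 External results used

**Theorem A.2 (Brailovskaya and van Handel, 2024).** *Let $\Xi$ be a sum of independent centred $d\times d$ random matrices, $d\ge2$, each of operator norm at most $R$. Put $\sigma^2=\max\{\|\mathbb E\,\Xi\Xi^\top\|_{\rm op},\|\mathbb E\,\Xi^\top\Xi\|_{\rm op}\}$. Let $v^2$ be the operator norm of the covariance matrix of the entries of $\Xi$. Then*
$$\mathbb E\|\Xi\|_{\rm op}\le2\sigma+O\bigl(v^{1/2}\sigma^{1/2}\log^{3/4}d+R^{1/3}\sigma^{2/3}\log^{2/3}d+R\log d\bigr).$$
*In particular, $\mathbb E\|\Xi\|_{\rm op}=O(\sigma+(v+R)\log^2d)$.*

**Theorem A.3 (Alon et al., 1997).** *There is an absolute constant $c>0$ with the following property. Let $0<\eta\le1\le b$. Suppose a class of functions from an $s$-point set to $[-b,b]$ has fat-shattering dimension $d$ at scale $c\eta$. Then it has a sup-norm $\eta$-cover of size $\exp(O((d+1)\log^2(2sb/\eta)))$.*

**Maurey sampling.** A convex combination of Hilbert-space vectors of norm at most $a$ lies within $a/\sqrt r$ of an average of $r$ of them, with repetition allowed.

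**The number of Latin squares.** There are at least $(L!)^{2L}/L^{L^2}\ge(L/e^2)^{L^2}$ Latin squares of order $L$ (van Lint and Wilson, 2001).

We also use the ellipsoid method, the inequalities of Hoeffding and McDiarmid, and the symmetrisation, contraction and Sudakov–Fernique inequalities in their standard forms (see Ledoux and Talagrand, 1991, for the last three).
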